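# Convergence of the Discrete Ricci Flow: A Short Proof Without Surgery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naama, Salamatian and Bronzino state that their discrete Ricci flow converges, on every weighted graph, to a unique fixed point at which all edges have the same curvature. Read literally, this is false: uniqueness fails on the triangle, and equality of the curvatures fails on the triangular prism. We prove the statement with the two corrections these examples force. On every finite connected weighted graph with at least three vertices, and from every initial metric, the rescaled distances converge to a fixed point and every edge curvature converges. The edges that do not collapse share one curvature, which is independent of the initial metric. No edge collapses when a constant curvature metric exists, and one exists for almost all weights. The proof writes the flow as a minimum of finitely many nonnegative matrices and compares an orbit with the powers of one matrix at a time.

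## 1 Introduction

The discrete Ricci flow adjusts the edge lengths of a graph in order to even out its curvature. It was suggested by Ollivier [13], and its limit is used as a geometric description of the graph. Such a use requires that the limit exist.

Naama, Salamatian and Bronzino [12] study a rescaled flow driven by the Lin–Lu–Yau curvature [9]. Their main result [12, Theorem 5.3] makes three assertions about an arbitrary weighted graph:

- **(A)** the distances converge to a fixed point, without surgery;
- **(B)** in the limit, all edges have the same curvature;
- **(C)** the fixed point is unique.

Their argument appeals to Banach's fixed point theorem, but provides no contraction constant smaller than one. None exists in general, because on the triangle the rescaled flow is the identity. In fact (B) and (C) are both false, so the theorem cannot be proved as printed. Our goal is a simple proof of (A) in full generality, and of (B) and (C) on the graphs where they hold.

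This paper makes three contributions.

1. **We reduce the flow to linear algebra.** One exchange of mass shows that a step of the flow is a minimum of finitely many nonnegative matrices with positive diagonal (Section 4).
2. **We prove convergence on every graph.** When no edge collapses, two short paragraphs suffice. The same comparison, applied along with a polynomial orbit, handles collapsing edges (Section 5, Theorem 5.5).
3. **We show that the corrections are necessary.** We give the two counterexamples, prove (B) for almost all weights, and prove all three assertions for weighted trees (Section 6).

## 2 Motivation and background

The closest earlier result is due to Li and Münch [8]. They view flows of this type as monotone homogeneous maps, as we do, and prove convergence to constant curvature *with surgery*. Edges are deleted so that the ratios between the remaining lengths stay bounded on each component. Their proof follows the extreme growth rates, and the coordinates attaining them, along the orbit of an accumulation point. Related convergence theorems for maps with a positive fixed point are due to Jiang [6] and Lins [10].

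Those results cover more general maps than ours. Using the special form of the Ricci flow, we avoid studying the dynamics on the limit set: under bounded ratios, a single matrix does the work (Lemmas 5.1 and 5.2). For the flow without surgery on an arbitrary graph, we know of no earlier valid proof.

Several other ingredients have precedents. The relation between the Lin–Lu–Yau curvature and idleness $1/2$ is due to Bourne et al. [4] for combinatorial graphs and to Liu and Yang [11] for weighted graphs. We reprove it by their complementary slackness argument. Bondarenko [3] found the growth of the iterates of a minimum of nonnegative matrices up to constant factors, following work of Sladký [14] and Zijm on maxima. For maxima, finer expansions appear in [15]. Estimates up to constant factors do not give convergence after rescaling, so we need exact leading terms. The discounting argument of Lemma 5.3 adapts ideas of Blackwell [2] and Kohlberg [7].

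None of these results is assumed below. We use only linear programming duality, Fekete's lemma, the Perron–Frobenius theorem and the Jordan form.

## 3 Definitions

Let $G=(V,E,w)$ be a finite connected simple graph with fixed positive weights. We assume $|V|\ge3$, since on a single edge the first step gives length zero and the rescaling is undefined. Inequalities, minima and limits of vectors are coordinatewise, and $v>0$ means that every coordinate is positive.

### 3.1 Optimal transport in graphs

Given lengths $d\in\mathbb R_{\ge0}^E$, let $d(x,y)$ be the length of a shortest path from $x$ to $y$. We call $d$ a *pseudometric* if every edge is a shortest path between its ends, and a *metric* if also $d>0$. Arbitrary positive lengths are turned into a metric by passing to shortest path distances.

A *plan* between probability measures $\mu,\nu$ on $V$ is a nonnegative matrix $\theta$ with row sums $\mu$ and column sums $\nu$. The transport cost is

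$$W_d(\mu,\nu)=\min_\theta\sum_{z,t}\theta(z,t)\,d(z,t)=\max_f\sum_z f(z)\bigl(\mu(z)-\nu(z)\bigr),$$

where $f$ ranges over the $1$-Lipschitz functions. It satisfies the triangle inequality. If $\theta$ and $f$ are optimal, complementary slackness gives $f(z)-f(t)=d(z,t)$ whenever $\theta(z,t)>0$.

### 3.2 Discrete Ricci curvature

Let $\mu_x^\alpha$ put mass $\alpha$ at $x$ and spread the rest over the neighbors $z$ of $x$ in proportion to $w_{xz}$. The curvature of an edge $e=xy$ of positive length is

$$\kappa_d(e)=\lim_{\alpha\uparrow1}\frac1{1-\alpha}\left(1-\frac{W_d(\mu_x^\alpha,\mu_y^\alpha)}{d(e)}\right).$$

It does not change when $d$ is scaled. We write $\mu_x=\mu_x^{1/2}$.

### 3.3 Nonnegative matrices

Let $B$ be a nonnegative square matrix with spectral radius $\rho(B)$. We need two standard facts.

**(F1)** If $Bu\le cu$ with $u>0$ and $c>0$, then the powers of $B/c$ are bounded, and $\rho(B)\le c$.

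Indeed, $(B/c)^nu\le u$ for all $n$.

**(F2)** If $B$ has positive diagonal and $\rho(B)\le1$, then $B^n=Q(n)+O(\tau^n)$ for a matrix polynomial $Q$ and some $\tau\in(0,1)$. In particular, if the powers of $B$ are bounded, they converge to a matrix $P=P^2\ge0$.

To see this, choose $\delta>0$ with $B-\delta I\ge0$. The spectral radius of $B-\delta I$ is one of its eigenvalues, so it is at most $1-\delta$. The spectrum of $B$ therefore lies in the disc $|\zeta-\delta|\le1-\delta$, which meets the unit circle only at $1$. Now apply the Jordan form.

## 4 Discrete Ricci flow

The flow of [12] starts from a metric $\hat d_0$. At each step it multiplies every length $d(e)$ by $1-\kappa_d(e)/2$, and then rescales so that the average length is one. We write this as $\hat d_{n+1}=\Gamma(\hat d_n)$.

**Lemma 4.1.** *Let $d$ be a pseudometric and $e=xy$ an edge. Some optimal plan between $\mu_x$ and $\mu_y$ has $\theta(x,y)>0$. If $d(e)>0$, then*

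$$d(e)\left(1-\frac{\kappa_d(e)}2\right)=W_d(\mu_x,\mu_y).\tag{1}$$

*Proof.* As $|V|\ge3$, we may assume by symmetry that $y$ has a neighbor $t\ne x$. Let $z$ be the vertex following $x$ on a shortest path from $x$ to $t$. Then

$$d(x,y)+d(z,t)\le d(x,z)+d(z,y)+d(z,t)=d(x,t)+d(z,y).$$

Suppose an optimal plan has $\theta(x,y)=0$. Row $x$ and column $y$ have mass $1/2$ each, so together they carry the whole plan. Hence $\theta(x,t)=\mu_y(t)>0$ and $\theta(z,y)=\mu_x(z)>0$. Subtract a small amount from these two entries and add it to $(x,y)$ and $(z,t)$. The marginals are unchanged and the cost does not increase. This proves the first claim.

An optimal $f$ therefore satisfies $f(x)-f(y)=d(e)$. For $\alpha\ge1/2$ we have $\mu_x^\alpha=(2\alpha-1)\delta_x+2(1-\alpha)\mu_x$, and likewise at $y$. It follows that

$$W_d(\mu_x^\alpha,\mu_y^\alpha)=(2\alpha-1)\,d(e)+2(1-\alpha)\,W_d(\mu_x,\mu_y),$$

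where mixing plans gives "$\le$" and testing with $f$ gives "$\ge$". Substituting in the definition of $\kappa_d$ yields (1). ∎

We now isolate the structure used in the rest of the paper. Suppose that each $e\in E$ has a finite nonempty set of *admissible rows* $a\in\mathbb R_{\ge0}^E$, all with $a(e)>0$. A matrix is *admissible* if its row $e$ is admissible for $e$, for every $e$. We call the map

$$Tv=\min_{A\text{ admissible}}Av\qquad(v\in\mathbb R^E)$$

a *lazy minimum*. It is continuous, monotone and positively homogeneous, and it sends positive vectors to positive vectors. Since rows are chosen independently, every $v$ has an admissible $A$ with $Av=Tv$. We call this matrix, and its rows, *optimal at $v$*.

**Lemma 4.2.** *There is a lazy minimum $T$ such that $(Td)(xy)=W_d(\mu_x,\mu_y)$ for every pseudometric $d$ and every edge $xy$. It sends metrics to metrics.*

*Proof.* Fix $e=xy$. Choose a vertex $\theta$ of the polytope of plans between $\mu_x$ and $\mu_y$ with $\theta(x,y)>0$. For each pair $(z,t)$ choose a simple path $\gamma_{zt}$ from $z$ to $t$, with $\gamma_{xy}=e$. Declare admissible the vector of edge loads

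$$a(e')=\sum_{(z,t):\,e'\in\gamma_{zt}}\theta(z,t).$$

There are finitely many such vectors, and they do not depend on $d$. Each satisfies $a(e)>0$ and $a\cdot d\ge W_d(\mu_x,\mu_y)$. The optimal plans form a face of the polytope, and by Lemma 4.1 some vertex of this face has $\theta(x,y)>0$. Choosing that vertex and shortest paths gives equality. The last claim follows from positivity and the triangle inequality for $W_d$. ∎

From now on $\Gamma(d)=|E|\,Td/\|Td\|_1$, a formula that extends $\Gamma$ continuously to all nonzero pseudometrics. With $d_n=T^n\hat d_0$, we have for $n\ge1$

$$\hat d_n=\frac{|E|\,d_n}{\|d_n\|_1},\qquad \kappa_{\hat d_n}(e)=2\left(1-\frac{d_{n+1}(e)}{d_n(e)}\right).\tag{2}$$

By (1), a metric $h$ has constant curvature $2(1-\lambda)$ exactly when $Th=\lambda h$.

## 5 Convergence

### 5.1 Convergence without collapse

The following lemma is the core of the proof.

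**Lemma 5.1.** *Let $B\ge0$ have positive diagonal and bounded powers, and put $P=\lim B^n$. Let $v_n\ge0$ satisfy $v_{n+1}\le Bv_n$, and put $u=\liminf v_n$. If $Bu\le u$, then $v_n\to u$ and $Pu=u$.*

*Proof.* The sequence is bounded. Let $\bar u=\limsup v_n$, and let $z$ be any limit point. From $v_{n+m}\le B^nv_m$ we get $\bar u\le Pv_m$ for all $m$, hence $\bar u\le Pz$. Applying $P$ gives $P(\bar u-z)\le0$, while $\bar u-z\ge0$. So $z$ agrees with $\bar u$ at every coordinate that indexes a nonzero column of $P$. As this holds for all limit points, $u$ also agrees with $\bar u$ there. Therefore

$$\bar u\le Pz=Pu\le u\le\bar u.\qquad∎$$

This already settles the case of bounded ratios, which is the situation produced by surgery in [8].

**Lemma 5.2.** *If the ratios $d_n(e)/d_n(e')$ are bounded, then $\hat d_n$ converges to a metric of constant curvature. This applies to every orbit if $G$ has a metric of constant curvature.*

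*Proof.* Let $m_n$ and $M_n$ be the minimum and maximum over $e$ of $d_n(e)/d_0(e)$. By monotonicity and homogeneity they are supermultiplicative and submultiplicative, respectively, and by assumption $M_n\le Km_n$ for some $K$. Fekete's lemma gives $\lambda>0$ with $m_n\le\lambda^n\le M_n$. Thus $v_n=\lambda^{-n}d_n$ lies between $d_0/K$ and $Kd_0$, and $u=\liminf v_n$ is finite and positive.

Taking lower limits in $\lambda v_{n+1}=Tv_n$ gives $Tu\le\lambda u$. Let $A$ be optimal at $u$, and put $B=A/\lambda$. Then $Bu\le u$ and $v_{n+1}\le Bv_n$. By (F1) and Lemma 5.1, $v_n\to u$, and so $Tu=\lambda u$.

Finally, if $h$ has constant curvature and $ch\le d_0\le Ch$, then $cT^nh\le d_n\le CT^nh$. Since $T^nh$ is a multiple of $h$, the ratios are bounded. ∎

### 5.2 Convergence on an arbitrary graph

A positive eigenvector need not exist. We replace it by an orbit that is polynomial in $n$. For $s>0$ and a nonnegative matrix $A$ with $\rho(A)\le1$, put

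$$R_s(A)=\bigl((1+s)I-A\bigr)^{-1}=\sum_{n\ge0}(1+s)^{-n-1}A^n\ \ge\ (1+s)^{-1}I.$$

**Lemma 5.3.** *Let $T$ be a lazy minimum whose admissible matrices have least spectral radius $1$, and let $v>0$. There are an admissible $A$ with $\rho(A)=1$ and a nonzero vector polynomial $q(n)=\sum_j\binom nj q_j$ such that:*

1. *$A^nv=q(n)+O(\tau^n)$ for some $\tau<1$, and $Aq(n)=q(n+1)$;*
2. *along a sequence $s\downarrow0$, the matrix $A$ is optimal at $r_s=R_s(A)v=\sum_js^{-j-1}q_j+O(1)$;*
3. *there are $N$ and $c>0$ such that, for $n\ge N$,*

$$Tq(n)=q(n+1),\qquad c\,q(n)\le T^nv\le q(n)+O(\tau^n).\tag{3}$$

*Proof.* Take $s$ so small that no admissible matrix has spectral radius in $(1,1+s]$. Among the admissible $A$ with $\rho(A)=1$, choose one minimizing the sum of the coordinates of $r=R_s(A)v>0$. Let $B$ be optimal at $r$. Then $Br\le Ar=(1+s)r-v$, so $\rho(B)=1$ by (F1). Moreover,

$$r=R_s(B)v+R_s(B)(A-B)r,\qquad (A-B)r\ge0.$$

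Minimality forces $(A-B)r=0$, so $A$ is optimal at $r$. By finiteness, one $A$ serves for a sequence $s\downarrow0$.

Define $q$ from $A^nv$ by (F2). It is nonzero because $\rho(A)=1$ and $v>0$. The polynomial $Aq(n)-q(n+1)$ tends to zero, so it vanishes. The expansion of $r_s$ follows from $\sum_n\binom nj(1+s)^{-n-1}=s^{-j-1}$. This proves 1 and 2.

Now let $B$ be any admissible matrix. Since $(B-A)r_s\ge0$ along our sequence, in each coordinate the nonzero term $(B-A)q_j$ of highest index, if there is one, is positive. Hence $(B-A)q(n)\ge0$ for large $n$. There are finitely many $B$, so $Tq(n)=Aq(n)=q(n+1)$ from some $N$ on. Choose $c>0$ with $c\,q(N)\le T^Nv$. Monotonicity gives the lower bound in (3), and $T^nv\le A^nv$ gives the upper bound. ∎

It remains to push the constant $c$ toward $1$. We do so by restarting the orbit once its bounded coordinates have almost converged.

**Lemma 5.4.** *Let $T$ be a lazy minimum, $v_0>0$ and $v_n=T^nv_0$. For every $e$ there are $c_e,\lambda_e>0$ and an integer $k_e\ge0$ such that*

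$$v_n(e)=(c_e+o(1))\,n^{k_e}\lambda_e^n.$$

*Proof.* We use induction on $|E|$. Admissible matrices have positive spectral radius, so after dividing $T$ by a constant we may apply Lemma 5.3 to $v_0$. Let $A$ and $q$ be the resulting matrix and polynomial.

Let $H$ be the set of coordinates where $q$ is constant, and $Z\subseteq H$ the set where it is identically zero. Then $Z\ne E$, and $q(n)$ is eventually positive outside $Z$. By (3), $v_n$ tends to $0$ on $Z$, stays between positive constants on $H\setminus Z$, and tends to infinity outside $H$. A step below that concerns an empty set is vacuous.

**Step 1: coordinates in $Z$.** Let $e\in Z$. There are finitely many rows, $v_{n+1}(e)\to0$, and $v_n$ is bounded away from zero outside $Z$. So for large $n$, every row for $e$ that is optimal at $v_n$ is supported in $Z$. A tail of $v_n|_Z$ is therefore an orbit of the lazy minimum on $\mathbb R^Z$ formed by the rows supported in $Z$. The induction hypothesis gives the claim on $Z$.

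**Step 2: coordinates in $H$.** Put $u=\liminf v_n|_H$. For each $e\in H$ we choose an admissible row $a$, supported in $H$, with $a\cdot u\le u(e)$.

- If $e\in Z$, take row $e$ of $A$. It is supported in $Z$ because $Aq(n)=q(n+1)$.
- If $e\in H\setminus Z$, take a subsequence along which $v_{n+1}(e)\to u(e)$ and $v_{n+1}(e)=a\cdot v_n$ for one fixed row $a$. This row vanishes outside $H$, where $v_n\to\infty$, and it satisfies $a\cdot u\le u(e)$.

These rows form a block triangular matrix $B$ on $H$ with $Bu\le u$ and $v_{n+1}|_H\le B(v_n|_H)$. Its block on $H\setminus Z$ has bounded powers by (F1). Its block on $Z$ has exponentially decaying powers, because $(A^nv_0)|_Z=O(\tau^n)$. Hence $B$ has bounded powers. With $P=\lim B^n$, Lemma 5.1 gives $v_n|_H\to u=Pu$.

**Step 3: all coordinates outside $Z$.** Fix $\varepsilon\in(0,1)$. By Step 2 we can choose $m$ with $(1-\varepsilon)P(v_m|_H)<u$ on $H\setminus Z$. Apply Lemma 5.3 to $v_m$, obtaining $\tilde q$, $\tilde r_s$ and $\tilde N$. By (3), $\tilde q$ vanishes on $Z$ and has the same degree as $q$ in every other coordinate.

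By part 2 of that lemma, $(1+s)\tilde r_s=v_m+T\tilde r_s$. The rows of $B$ are admissible and supported in $H$, so

$$\tilde r_s|_H\le R_s(B)(v_m|_H).$$

Multiply by $s$ and let $s\downarrow0$ along the sequence. Since $sR_s(B)\to P$ and $\tilde q$ is constant on $H$, we get $\tilde q|_H\le P(v_m|_H)$. Consequently, for some large $M$,

$$v_M\ge(1-\varepsilon)\,\tilde q(\tilde N).$$

On $Z$ this holds because the right side is zero, on $H\setminus Z$ by the choice of $m$, and outside $H$ because $v_M\to\infty$. Iterating $T$ and using (3), we obtain for large $n$

$$(1-\varepsilon)\,\tilde q(n-M+\tilde N)\le v_n\le\tilde q(n-m)+o(1).$$

Let $e\notin Z$, and let $k_e$ be the degree of $q$ at $e$. Shifting the argument of a polynomial does not change its leading coefficient. So the lower and upper limits of $v_n(e)/n^{k_e}$ are positive and finite, and their ratio is at least $1-\varepsilon$. As $\varepsilon$ is arbitrary, they are equal. ∎

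**Theorem 5.5.** *Let $G=(V,E,w)$ be a finite connected weighted graph with at least three vertices. There are a nonempty set $E^*\subseteq E$, a number $\kappa^*$, and numbers $\kappa_e\ge\kappa^*$ for $e\in E$, all depending only on $G$, such that the following holds for every initial metric.*

1. *The distances $\hat d_n$ converge to a fixed point $d_\infty$ of $\Gamma$. It is a pseudometric, and it is positive exactly on $E^*$.*
2. *The curvature of each edge $e$ converges to $\kappa_e$. For $e\in E^*$ we have $\kappa_e=\kappa_{d_\infty}(e)=\kappa^*$.*
3. *We have $E^*=E$ if and only if $G$ has a metric of constant curvature. In that case, all orbits have the same limit if and only if this metric is unique up to scale.*

*Proof.* By Lemmas 4.2 and 5.4, $d_n(e)=(c_e+o(1))n^{k_e}\lambda_e^n$. Any two initial metrics are bounded by constant multiples of each other, and $T$ preserves these bounds. So $\lambda_e$ and $k_e$ depend only on $G$.

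Let $(\lambda,k)$ be the lexicographically largest of the pairs $(\lambda_e,k_e)$, and let $E^*$ be the set of edges attaining it. Then $d_n/(n^k\lambda^n)$ converges to a pseudometric $h$ with support $E^*$. Passing to the limit in $d_{n+1}=Td_n$ gives $Th=\lambda h$. Parts 1 and 2 now follow from (1) and (2), with

$$d_\infty=\frac{|E|\,h}{\|h\|_1},\qquad\kappa_e=2(1-\lambda_e),\qquad\kappa^*=2(1-\lambda).$$

If $E^*=E$, then $d_\infty$ is a metric of constant curvature. Conversely, every metric of constant curvature and average length one is the limit of its own orbit. This gives both claims of part 3. ∎

## 6 Validation

Theorem 5.5 departs from the statement in [12] in two ways: the limit may depend on the initial metric, and edges may collapse. Both happen already with unit weights.

### 6.1 Two counterexamples

**The triangle refutes (C).** For every edge $xy$ we have $\mu_x-\mu_y=\frac14(\delta_x-\delta_y)$. Hence $Td=d/4$ for every metric $d$. Every metric of average length one is thus a fixed point, with curvature $3/2$. Two examples are $(1,1,1)$ and $(\frac45,1,\frac65)$.

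**The prism refutes (B).** Join two triangles $xyz$ and $x'y'z'$ by the rungs $xx'$, $yy'$, $zz'$. Give length $a$ to the triangle edges and length $b$ to the rungs. Then

$$\mu_x-\mu_y=\tfrac13(\delta_x-\delta_y)+\tfrac16(\delta_{x'}-\delta_{y'}),$$

$$\mu_x-\mu_{x'}=\tfrac13(\delta_x-\delta_{x'})+\tfrac16(\delta_y-\delta_{y'})+\tfrac16(\delta_z-\delta_{z'}).$$

These decompositions give transports of cost $a/2$ and $2b/3$. The $1$-Lipschitz functions $a\mathbf 1_{\{x,x'\}}$ and $b\mathbf 1_{\{x,y,z\}}$ show that they are optimal. So $T$ sends $(a,b)$ to $(a/2,\,2b/3)$.

At every step the triangle edges have curvature $1$ and the rungs have curvature $2/3$. For $a=b$ these values also follow from the product formula in [9]. The two curvatures never approach each other, and $E^*$ consists of the three rungs. By Theorem 5.5, the prism has no metric of constant curvature at all.

### 6.2 Graphs on which the original assertions hold

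**Lemma 6.1.** *For every $(V,E)$ and Lebesgue-almost every $w$, we have $E^*=E$. Hence (A) and (B) hold.*

*Proof.* Partition $V$ into the classes of vertices at $d_\infty$-distance zero. These cells are connected, and there are at least two. For an edge $xy$ inside a cell, $W_{d_\infty}(\mu_x,\mu_y)=\lambda d_\infty(xy)=0$. So $\mu_x(C)=\mu_y(C)$ for every cell $C$.

If $E^*\ne E$, some cell has two or more vertices. It contains a vertex $x$ with an edge $e$ to another cell $C$, and it contains a neighbor $y$ of $x$. As a function of $w_e$, the quantity $\mu_x(C)$ is strictly increasing while $\mu_y(C)$ is constant. The equation $\mu_x(C)=\mu_y(C)$ therefore confines $w$ to a null set. There are only finitely many choices of $x,y,e,C$. ∎

**Lemma 6.2.** *If some matrix $A$ optimal at one limit $d_\infty$ is irreducible, then $d_\infty$ is a metric of constant curvature and every orbit converges to it. This holds on every weighted tree with at least three vertices.*

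*Proof.* Since $Ad_\infty=\lambda d_\infty$, the Perron–Frobenius theorem gives $d_\infty>0$ and $\rho(A)=\lambda$. Any other limit $h$ satisfies $\lambda h=Th\le Ah$. Pairing with the positive left eigenvector of $A$ forces $Ah=\lambda h$, so $h=d_\infty$.

In a tree, let $xy$ and $xz$ be distinct edges. Every transport between $\mu_x$ and $\mu_y$ carries the mass $\mu_x(z)>0$ across $xz$. As the line graph is connected, every admissible matrix is irreducible. ∎

For the simple random walk on a tree, the description of the constant curvature metric as a Perron vector is due to Bai, Cheng and Hua [1].

## 7 Conclusion

The discrete Ricci flow of [12] converges without surgery on every connected weighted graph on which it is defined, and the edges that survive in the limit share one curvature. The proof rests on a single property: each step is a minimum of finitely many nonnegative matrices with positive diagonal. Applications that treat the limit as a canonical metric must still exclude collapse and nonuniqueness, and Lemmas 6.1 and 6.2 give conditions for doing so.
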